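\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\real}{{\mathbb R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bb}{{\bf b}_0}
\newcommand{\bff}{{\bf f}}
\newcommand{\calS}{{\cal S}}
\newcommand{\proofend}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf Complete Solutions to 8$^{th}$ Order Canonical\\[2pt]
Polynomial Problems from Two Identities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This note gives a short proof of T.~K.~Gao's description of all extrema of a class of 8$^{th}$ order polynomials in $\real^n$. The proof rests on two identities. The first writes the duality gap as a weighted sum of three squares and settles global optimality. The second shows that the polynomial in the dual algebraic equation is strictly log-concave wherever it is positive, which removes the case analysis from the study of local extrema. Two examples are worked out.
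\end{abstract}

{\bf Key Words:} Polynomial optimization; canonical duality; sums of squares; log-concavity.

\section{Primal Problem and Motivation}
We consider the problem
\[
({\cal P}_n)\qquad \min\{P_n(\bx)=U_2(U_1(y_1(\bx)))-\bh^T\bx \mid \bx\in\real^n\},
\]
where
\[
y_1(\bx)=\tfrac12a_0\|\bx\|^2+\bb^T\bx+c_0,\qquad
U_i(y)=\tfrac12a_iy^2+b_iy+c_i\quad(i=1,2).
\]
Here $a_0,a_1,a_2>0$, while the other coefficients and the vectors $\bb,\bh\in\real^n$ are arbitrary.

Nested quadratics of this kind extend the double-well potential. D.~Y.~Gao \cite{book,gao06} studied them by a sequential canonical dual transformation, and T.~K.~Gao \cite{tk} used that method to solve $({\cal P}_n)$ completely. His result is stated in five parts. Theorems 1 and 2 of \cite{tk} find the critical points, Theorem 3 identifies the global minimizer, and Theorems 4 and 5 locate and classify all critical points when $n=1$. The global part is argued by exchanging a minimum and a maximum. The local part, which is much the longest, follows an auxiliary cubic and its turning points through a series of cases.

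Direct arguments are known in degree four. Morales-Silva and Gao \cite{mg} obtain global optimality from Fenchel's inequality, and Z\u{a}linescu \cite[Proposition 2]{zal} does so for any convex function of quadratics. Xia, Sheu, Fang and Xing \cite{xia} complete a square for the same purpose; see also the sum-of-squares certificates in \cite{zc}. Following Mart\'inez \cite{mar}, the authors of \cite{xia} also read off the type of a critical point from the slope of a convex secular function. Logarithms of secular functions are used in \cite{hsy}. We borrow these ideas, but no result of these papers is assumed. In $({\cal P}_n)$ the outer function $U_2\circ U_1$ need not be convex, and the secular equation has degree seven.

Our aim is to derive all five theorems of \cite{tk}, under the same numbers, from the two identities of Section 2. Section 3 finds the critical points and makes one necessary correction to the statement for $\bh={\bf 0}$. Section 4 treats the global minimizer and Section 5 the local extrema. Examples and conclusions follow in Sections 6 and 7.

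\section{$P_n(\bx)$, Its Canonical Dual, and Two Identities}
We first recall the objects that occur in the statements of \cite{tk}. The constants are
\begin{align*}
H_1&=\frac{a_1\|\bh\|^2}{a_0}, & H_2&=a_1c_0+b_1-\frac{a_1\|\bb\|^2}{2a_0},\\
H_3&=b_1^2-2a_1c_1-\frac{2a_1b_2}{a_2}, & H_4&=c_2+\frac{\bb^T\bh}{a_0}-\frac{b_2^2}{2a_2}.
\end{align*}
With $k=a_2/(2a_1)>0$, put
\[
\tau(\sigma)=k(\sigma^2-H_3),\qquad g(\sigma)=\sigma\tau(\sigma),\qquad
G(\sigma)=a_1H_4+\tfrac k4(\sigma^2-H_3)^2,
\]
so that $G'=g$. An omitted argument is always $\sigma$. The dual algebraic equation is
\begin{equation}\label{dae}
F(\sigma):=2g(\sigma)^2(\sigma-H_2)=H_1 ,
\end{equation}
and its real solutions will be called {\em roots}. (In \cite{tk}, $F$ is written $\Phi^2$ and the roots are called corresponding critical points.) Let $U_i^*(t)=(t-b_i)^2/(2a_i)-c_i$. The total complementary function, the canonical dual function and the solution formula are
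\begin{gather*}
\Xi(\bx,\sigma)=\tau\,[\sigma y_1(\bx)-U_1^*(\sigma)]-U_2^*(\tau)-\bh^T\bx,\\
P^d(\sigma)=\frac1{a_1}\Big[G-(\sigma-H_2)g-\frac{H_1}{2g}\Big],\qquad
\bx(\sigma)=\frac1{a_0}\Big(\frac{\bh}{g}-\bb\Big).
\end{gather*}
The last two require $g\ne0$, except that for $\bh={\bf 0}$ we drop the term $H_1/(2g)$ and regard $P^d$ as a polynomial.

Now shift and rescale by setting
\[
\bu=\sqrt{a_0a_1}\,\Big(\bx+\frac{\bb}{a_0}\Big),\qquad
\bff=\sqrt{\frac{a_1}{a_0}}\;\bh,\qquad s=s(\bx)=a_1y_1(\bx)+b_1 .
\]
Then
\begin{equation}\label{coord}
s=H_2+\tfrac12\|\bu\|^2,\qquad \|\bff\|^2=H_1,
\end{equation}
and $\bx=\bx(\sigma)$ means $\bu=\bff/g$. Applying $U_i(y)=c_i+[(a_iy+b_i)^2-b_i^2]/(2a_i)$ twice gives $a_2U_1(y_1)+b_2=\tau(s)$ and then
\begin{equation}\label{P}
a_1P_n(\bx)=G(s)-\bff^T\bu .
\end{equation}
Likewise, substituting $\sigma y_1-U_1^*(\sigma)=\sigma(s-\sigma)/a_1+(\tau-b_2)/a_2$ into $\Xi$ gives
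\begin{equation}\label{Xi}
a_1\Xi(\bx,\sigma)=G(\sigma)+(s-\sigma)g(\sigma)-\bff^T\bu .
\end{equation}

\begin{lem}
Let $g(\sigma)\ne0$. For every $\bx\in\real^n$,
\begin{equation}\label{gap}
a_1\big[P_n(\bx)-P^d(\sigma)\big]
=\frac k4\,(s^2-\sigma^2)^2+\frac{\tau}{2}\,(s-\sigma)^2+\frac{\|g\bu-\bff\|^2}{2g}.
\end{equation}
If in addition $\sigma>H_2$, then
\begin{equation}\label{log}
(\log F)''=-\frac1{(\sigma-H_2)^2}-\frac{2k^2(3\sigma^4+H_3^2)}{g^2}<0 .
\end{equation}
\end{lem}
{\em Proof}. Since $G(s)-G(\sigma)=\frac k4(s^2-\sigma^2)^2+\frac\tau2(s^2-\sigma^2)$, the first two terms on the right of (\ref{gap}) add up to $G(s)-G(\sigma)-(s-\sigma)g$. By (\ref{coord}), the third equals $(s-H_2)g-\bff^T\bu+H_1/(2g)$. Adding these and using (\ref{P}) gives (\ref{gap}).

For (\ref{log}), differentiate $(\log F)'=1/(\sigma-H_2)+2g'/g$ and use
\begin{equation}\label{lag}
g'^2-gg''=k^2\big[(3\sigma^2-H_3)^2-6\sigma^2(\sigma^2-H_3)\big]=k^2(3\sigma^4+H_3^2).
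\end{equation}
\proofend

For polynomials with only real zeros, $g'^2-gg''\ge0$ is the classical Laguerre inequality (see \cite{ce}). Our $g$ has non-real zeros when $H_3<0$, but the terms linear in $H_3$ cancel in (\ref{lag}). This is why no cases will be needed.

\section{Complete Solutions}
By (\ref{coord}) and (\ref{P}), $\bx$ is a critical point of $P_n$ exactly when
\begin{equation}\label{crit}
g(s)\,\bu=\bff .
\end{equation}
As in \cite{tk}, the dual equation arises from this by eliminating $\bu$.

\begin{thm}\label{t1}
If $\bar\bx$ is a critical point of $P_n$, then $\bar\sigma=s(\bar\bx)$ is a root,
\begin{equation}\label{values}
P_n(\bar\bx)=\Xi(\bar\bx,\bar\sigma)=P^d(\bar\sigma),
\end{equation}
and $\bar\bx=\bx(\bar\sigma)$ provided $g(\bar\sigma)\ne0$. Conversely, if $\bar\sigma$ is a root with $g(\bar\sigma)\neq0$, then $\bar\bx=\bx(\bar\sigma)$ is a critical point with $s(\bar\bx)=\bar\sigma$, so (\ref{values}) holds. For $\bh\ne{\bf 0}$ every root has $g(\bar\sigma)\ne0$, and $\sigma\mapsto\bx(\sigma)$ is a bijection from the roots onto the critical points.
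\end{thm}
{\em Proof}. Taking squared norms in (\ref{crit}) gives $F(\bar\sigma)=H_1$, and (\ref{P}) and (\ref{Xi}) agree when $\sigma=s$. If $g(\bar\sigma)\ne0$, then (\ref{crit}) says that $\bar\bx=\bx(\bar\sigma)$, and all three squares in (\ref{gap}) vanish. If $g(\bar\sigma)=0$, then $\bff={\bf 0}$ and each member of (\ref{values}) equals $G(\bar\sigma)/a_1$.

Conversely, if $\bar\sigma$ is a root and $\bu=\bff/g(\bar\sigma)$, then $s=H_2+H_1/(2g(\bar\sigma)^2)=\bar\sigma$, so (\ref{crit}) holds. Finally, $H_1>0$ forces $g\ne0$ in (\ref{dae}). \proofend

\begin{remark}\label{rem}
Theorem 1 of \cite{tk} omits the proviso $g(\bar\sigma)\ne0$. It matters only for $\bh={\bf 0}$, where $\bx(\sigma)$ contains ${\bf 0}/0$ at the zeros of $g$. The next theorem supplies the critical points that the formula misses.
\end{remark}

\subsection{The case $\bh={\bf 0}$}
\begin{thm}\label{t2}
Let $\bh={\bf 0}$. A point is critical for $P_n$ if and only if $s=0$, $s=H_2$ or $s^2=H_3$ there. The respective critical values are
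\[
H_4+\frac{a_2H_3^2}{8a_1^2},\qquad H_4+\frac{a_2(H_2^2-H_3)^2}{8a_1^2},\qquad H_4 .
\]
Every point with $s^2=H_3$ is a global minimizer.
\end{thm}
{\em Proof}. Equation (\ref{crit}) says that $g(s)=0$ or $\bu={\bf 0}$, and the latter means $s=H_2$. The other claims follow from (\ref{P}), which now reads $P_n=H_4+a_2(s^2-H_3)^2/(8a_1^2)$. \proofend

\section{Global Extremality Conditions}
Let $r=\Re\sqrt{H_3}=\sqrt{\max\{H_3,0\}}$, so that the set of real zeros of $g$ is $\{-r,0,r\}$. Put
\[
\calS_a=[H_2,\infty),\qquad \calS_a^+=\calS_a\cap(r,\infty).
\]
On $\calS_a^+$ the functions $\sigma$, $\tau$, $g$, $g'=\tau+2k\sigma^2$ and $g''=6k\sigma$ are all positive.

\begin{thm}\label{t3}
Let $\bar\sigma\in\calS_a^+$ be a critical point of $P^d$, and let $\bar\bx=\bx(\bar\sigma)$. Then
\[
P_n(\bar\bx)=\min_{\bx\in\real^n}P_n(\bx)=\max_{\sigma\in\calS_a^+}P^d(\sigma)=P^d(\bar\sigma),
\]
and both the minimizer and the maximizer are unique.
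\end{thm}
{\em Proof}. Differentiation gives $a_1(P^d)'=(H_1-F)g'/(2g^2)$. Hence $\bar\sigma$ is a root, and $P_n(\bar\bx)=P^d(\bar\sigma)$ by Theorem \ref{t1}. For every $\sigma\in\calS_a^+$ the three weights in (\ref{gap}) are positive. Therefore $P_n(\bx)\ge P^d(\sigma)$ for all $\bx$, with equality only if $\bx=\bx(\sigma)$ and $\sigma=s(\bx)$. Apply this once with $\sigma=\bar\sigma$ and once with $\bx=\bar\bx$. \proofend

\begin{remark}
The proof in \cite{tk} uses the formula $P_n(\bx)=\max_{\sigma\in\calS_a^+}\Xi(\bx,\sigma)$ for all $\bx$. Since $a_1(P_n-\Xi)$ is the sum of the first two terms in (\ref{gap}), that formula holds only where $s(\bx)\in\calS_a^+$. The argument above needs neither this formula nor the concavity of $P^d$.
\end{remark}

\section{One-Dimensional Problem}
Let $n=1$ and write $P=P_1$. The statements below about $F$ and its roots do not involve $n$, so they hold in every dimension.

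\subsection{Local extrema for $h\ne0$}
Besides $\calS_a^+$ there are three {\em bounded regions}, any of which may be empty:
\[
\calS_a^-=\{\sigma\mid H_2<\sigma<-r\},\qquad
\calS_1=\calS_a\cap(-r,0),\qquad \calS_2=\calS_a\cap(0,r).
\]

\begin{thm}\label{t4}
Let $h\ne0$. Every root lies in $\calS_a^-\cup\calS_1\cup\calS_2\cup\calS_a^+$. On each non-empty bounded region, $F$ has exactly one critical point. This point is a maximizer, with $F'>0$ to its left and $F'<0$ to its right. On $\calS_a^+$, $F$ is convex and $F'>0$.
\end{thm}
{\em Proof}. At a root $F=H_1>0$, so $\sigma>H_2$ and $\sigma\notin\{-r,0,r\}$. This is the first claim.

A non-empty bounded region is an interval with $F>0$ inside and $F=0$ at both ends, so $F$ has an interior maximizer. By (\ref{log}), $F'/F$ is strictly decreasing in the interior. It is therefore positive before that point and negative after it. The only endpoint that can belong to the region is $H_2$, and there $F'>0$ by
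\begin{equation}\label{dF}
F'=2g^2+4(\sigma-H_2)gg' .
\end{equation}
On $\calS_a^+$ the right side of (\ref{dF}) is positive and increasing, because $g,g',g''>0$. \proofend

Denote the maximizers in $\calS_a^-,\calS_1,\calS_2$ by $\sigma^\flat,\sigma^\natural,\sigma^\sharp$, when these regions are non-empty. Write $\calS_{a+}^-,\calS_{1+},\calS_{2+}$ for the parts to the left of these points and $\calS_{a-}^-,\calS_{1-},\calS_{2-}$ for the parts to the right. The added subscript is thus the sign of $F'$.

\begin{thm}\label{t5}
Let $h\ne0$. There is exactly one root in $\calS_a^+$. Each of the six parts contains at most one root, and a part contains a root if and only if the other part of its region does. For a root $\bar\sigma$, the point $\bar x=x(\bar\sigma)$ is
\begin{itemize}
\item a local maximizer of $P$ if and only if $\bar\sigma\in\calS_{a+}^-\cup\calS_{1-}\cup\calS_{2+}$;
\item a local minimizer if and only if $\bar\sigma\in\calS_{a-}^-\cup\calS_{1+}\cup\calS_{2-}\cup\calS_a^+$;
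\item an inflection point if and only if $\bar\sigma\in\{\sigma^\flat,\sigma^\natural,\sigma^\sharp\}$.
\end{itemize}
\end{thm}
{\em Proof}. By Theorem \ref{t4}, $F$ rises strictly from $0$ to $\infty$ on $\calS_a^+$. On a bounded region it rises strictly from $0$ to a maximum $m$ and falls strictly back to $0$. So each part has one root if $H_1<m$ and none otherwise. This proves the claims on the number of roots.

By (\ref{coord}), (\ref{P}) and (\ref{dF}), wherever $g(s)\ne0$,
\begin{equation}\label{second}
P''(x)=a_0\big[g(s)+g'(s)u^2\big]=a_0\,\frac{F'(s)}{2g(s)} .
\end{equation}
Now $g<0$ on $\calS_a^-\cup\calS_2$ and $g>0$ on $\calS_1\cup\calS_a^+$. Hence $P''(\bar x)<0$ for the first set in the list and $P''(\bar x)>0$ for the second. For the third set, $F'$ changes sign at $\bar\sigma$, and $s$ is strictly monotone near $\bar x$ because $u\ne0$ by (\ref{crit}). So $P''$ changes sign at $\bar x$, which is an inflection point and not an extremum. The three sets contain all the roots, so the converses follow. \proofend

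\subsection{Number of critical points}
Let $m_1,\dots,m_N$, with $0\le N\le3$, be the maxima of $F$ on the non-empty bounded regions. They do not depend on $h$. The number of critical points of $P$ is
\[
1+2\,\#\{j\mid m_j>H_1\}+\#\{j\mid m_j=H_1\}.
\]
For $h\ne0$ this follows from Theorem \ref{t1} and the last proof. For $h=0$, Theorem \ref{t2} gives the point $u=0$ and two points for each zero of $g$ above $H_2$. These zeros are the right endpoints of the $N$ regions, so the count is $1+2N$, as claimed. In particular, the number never increases with $|h|$.

\section{Applications}
We return to the two examples of \cite{tk}.

\subsection{Case $n=1$}
Take $a_0=a_1=a_2=1$, $(b_0,b_1,b_2)=(3,2,1)$, $(c_0,c_1,c_2)=(-\frac32,-1,-5)$ and $h=2$. Then $u=x+3$, $s=\frac12u^2-4$, $H_1=4$, and
\[
P=\tfrac12+\tfrac18(s^2-4)^2-2u,\qquad F=\tfrac12\sigma^2(\sigma^2-4)^2(\sigma+4).
\]
The values $F(-3)=112.5$, $F(-1)=13.5$ and $F(1)=22.5$ all exceed $H_1$. So $P$ has four local minimizers and three local maximizers. For the root $\bar\sigma>2$ and $\bar x=x(\bar\sigma)$, identity (\ref{gap}) becomes the certificate
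\[
P(x)-P(\bar x)=\tfrac18(s^2-\bar\sigma^2)^2+\tfrac14(\bar\sigma^2-4)\big[(s-\bar\sigma)^2+\bar\sigma(x-\bar x)^2\big]\ge0 .
\]
With $h=0$ instead, the critical points are $u=0,\pm2,\pm2\sqrt2,\pm2\sqrt3$. The formula $x(\sigma)$ yields only the first, so the proviso in Remark \ref{rem} cannot be dropped.

\subsection{Case $n=2$}
For any $n\ge2$ and $\bh\ne{\bf 0}$, the Hessian of $P_n$ at $\bx(\bar\sigma)$, with $\bar\sigma$ a root, is $a_0[g(\bar\sigma)I+g'(\bar\sigma)\bu\bu^T]$. It has the eigenvalue (\ref{second}) along $\bu$ and the eigenvalue $a_0g(\bar\sigma)$ on $\bu^\perp$. Thus roots with $F'>0$ keep the type given in Theorem \ref{t5}, while roots with $F'<0$ give saddle points.

Change the data above to $\bb=(3,0)^T$, $\bh=(\sqrt2,\sqrt2)^T$ and $c_2=-1$. This leaves $F$ and $H_1$ as they were. Hence $P_2$ has two local minimizers, of which one is global, two local maximizers and three saddle points.

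\section{Conclusions}
The complete solution of $({\cal P}_n)$ follows from two identities that can be checked by expansion. Identity (\ref{gap}) replaces the minimax argument and gives the zero duality gap, global optimality and uniqueness together. Identity (\ref{log}) replaces the analysis of the auxiliary cubic, and covers all three bounded regions and all signs of $H_2$ and $H_3$ at once.

\end{document}
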